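\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\eii}{\stackrel{EII}{\to}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

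\begin{document}
\title{A Short Proof of the Characterization of Trivial Existential Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Li: an existential information inequality can be deduced from his six elementary rules if and only if one choice of the auxiliaries as subsets of the given variables makes it a consequence of the Shannon inequalities, or equivalently, if and only if one such choice has a linear programming certificate. We interpret the rules in a model where variables are sets and entropies are functions on a cone of polymatroids. The required subsets are then read off directly, with no need to compose substitutions or certificates along a deduction. The only external result used is Farkas' lemma. The same model also characterizes what can be deduced when Li's union rule is added.
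\end{abstract}

\section{Introduction}

Many converse proofs in network information theory end by identifying each auxiliary random variable with a collection of variables already present, and then applying Shannon's inequalities. Li \cite{li} formalized the statements proved in this way as existential information inequalities (EIIs), and called an EII trivial if such an identification proves it. He also gave six elementary inference rules, and showed that they deduce exactly the trivial EIIs \cite[Theorem 11]{li}. This theorem determines the power of the basic auxiliary searching algorithm in his prover PSITIP.

In this paper, we give a simpler proof of the whole theorem. The main direction is that every deducible EII is trivial. The proof in \cite{li} attaches a substitution matrix and a matrix of nonnegative multipliers to each line of a deduction, and updates them by block matrix computations. It relies on the associativity of substitution, on the multiplicativity of entropic substitution matrices (obtained by showing that entropic vectors span the whole space), and on the closure of Shannon-type inequalities under substitution.

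Our proof uses none of these steps. We read ``random variable'' as ``subset of $\{1,\ldots,n\}$'', and ``entropy'' as ``coordinate function on the feasible cone of the linear program''. The rules remain valid under this reading, for the same logical reasons as for random variables. A deducible EII is therefore true under this reading, and the auxiliaries whose existence it asserts are now subsets. This is triviality.

The rest of the paper is arranged as follows. Sections \ref{sec:lp} and \ref{sec:eii} recall the definitions, and Section \ref{sec:rules} states the rules and the theorem. Section \ref{sec:model} contains the entire proof. Section \ref{sec:union} applies the same model to the union rule. The appendix checks that the search algorithm of \cite{li} succeeds exactly on the trivial EIIs.

\subsection{Related Works}

The polymatroid structure of entropy was pointed out by Fujishige \cite{fujishige}, and Yeung \cite{yeung} reduced the verification of Shannon-type inequalities to linear programming. Zhang and Yeung \cite{zy} showed that not every information inequality is of this type. Polymatroid functions on lattices were studied by Harremo\"es \cite{harremoes}. Proof systems that reach non-Shannon-type inequalities appear in Kaced \cite{kaced} and Hannula \cite{hannula}, and Boolean combinations of information inequalities in Abo Khamis, Kolaitis, Ngo and Suciu \cite{akns}.

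EIIs, the substitution notation, the inference rules and Theorem \ref{thm:main} are due to Li \cite{li}, whose proof is the only earlier one that we know of. Our use of Farkas' lemma is the same as his. Our deduction of an EII from its certificate is a shortened version of his, which avoids his derived rule for concatenating two conclusions. The new part is the proof that deducible EIIs are trivial.

The principle behind that part is classical in logic: one extracts witnesses from a proof by evaluating it in a model whose elements are all given by terms. See the direct product arguments of McKinsey \cite{mckinsey} and Horn \cite{horn}, the least Herbrand model of van Emden and Kowalski \cite{vek}, and the canonical database of Chandra and Merlin \cite{cm}. We apply this principle to the rules for EIIs.

\subsection*{Notations}

We follow \cite{li}. Let $[n]:=\{1,\ldots,n\}$ and $X^{n}:=(X_{1},\ldots,X_{n})$. The symbol $\succeq$ denotes entrywise comparison, and $\bI_{n}$ is the identity matrix. We use $[\bA;\bB]$ for vertical stacking, $[\bA\,|\,\mathbf{0}]$ for padding with zero columns, and $\mathrm{diag}(\bA,\bB)$ for a block diagonal matrix. Dimensions may be zero, and $\bE_{n}$ is the matrix with no rows and $2^{n}-1$ columns. The entries of $\bk\in\mathbb{R}^{2^{n}-1}$ are indexed by the nonempty sets $\cT\subseteq[n]$, with $\cT$ in position $\sum_{i\in\cT}2^{i-1}$. We set $\bk_{\emptyset}:=0$.

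\section{Linear Program\label{sec:lp}}

The cone of polymatroids $\Gamma_{n}$ consists of the vectors $\bk\in\mathbb{R}^{2^{n}-1}$ that satisfy the Shannon inequalities\footnote{This is equivalent to the definition by monotonicity and submodularity. The cases $\cS=\cT\supseteq\cU$ and $\cU=\cS\cap\cT$ of \eqref{eq:shannon} give these two properties. Conversely, they bound the left side of \eqref{eq:shannon} below by $\bk_{(\cS\cap\cT)\cup\cU}-\bk_{\cU}\ge0$.}
\begin{equation}
\bk_{\cS\cup\cU}+\bk_{\cT\cup\cU}-\bk_{\cS\cup\cT\cup\cU}-\bk_{\cU}\ge0\qquad\text{for all }\cS,\cT,\cU\subseteq[n].\label{eq:shannon}
\end{equation}
Let $\bG_{n}$ be any matrix such that $\Gamma_{n}=\{\bk:\bG_{n}\bk\succeq0\}$, for example the matrix of elemental inequalities \cite{yeung}. For a real matrix $\bA$ with $2^{n}-1$ columns, define the \emph{feasible cone}
\[
\cK_{\bA}:=\{\bk\in\Gamma_{n}:\,\bA\bk\succeq0\}=\{\bk:\,[\bA;\bG_{n}]\bk\succeq0\}.
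\]
We use one standard result.

\begin{prop}[Farkas' lemma {\cite[Corollary 7.1d]{schrijver}}]\label{prop:farkas}
Let $\bM$ be a real matrix and $\bc^{T}$ a row of the same width. Then $\bc^{T}\bk\ge0$ for all $\bk$ with $\bM\bk\succeq0$ if and only if $\bc^{T}$ is a nonnegative combination of the rows of $\bM$.
\end{prop}

\section{Existential Information Inequalities and Substitution\label{sec:eii}}

For discrete random variables $X^{n}$, let $X_{\cT}$ be the joint variable $(X_{i})_{i\in\cT}$, and let $\bh(X^{n})$ be the vector of the entropies $H(X_{\cT})$, $\emptyset\neq\cT\subseteq[n]$. An \emph{existential information inequality} $\bA\eii\bB$ is specified by real matrices $\bA$ and $\bB$ with $2^{n}-1$ and $2^{n+l}-1$ columns, where $n,l\ge0$. It stands for
\begin{equation}
\forall X^{n}:\,\big(\bA\bh(X^{n})\succeq0\,\to\,\exists U^{l}:\,\bB\bh(X^{n},U^{l})\succeq0\big).\label{eq:eii}
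\end{equation}
The variables $U^{l}$ are the \emph{auxiliaries}.

For $\bS\in\{0,1\}^{l\times n}$ and $\cT\subseteq[l]$, let $\bS(\cT):=\{j\in[n]:\bS_{i,j}=1\text{ for some }i\in\cT\}$. The sequence $\bS\circ X^{n}$ and the $(2^{l}-1)\times(2^{n}-1)$ matrix $\sub(\bS)$ are defined by
\[
(\bS\circ X^{n})_{i}:=X_{\bS(\{i\})},\qquad(\sub(\bS)\bk)_{\cT}:=\bk_{\bS(\cT)}.
\]
We abbreviate $\sub([\bI_{n};\bS])$ to $\sub(\bI_{n};\bS)$.

\begin{defn}[Trivial EII \cite{li}]
The EII $\bA\eii\bB$ is \emph{trivial} if
\begin{equation}
\exists\bS\in\{0,1\}^{l\times n}\;\;\forall\bk\in\cK_{\bA}:\;\bB\sub(\bI_{n};\bS)\bk\succeq0.\label{eq:trivial}
\end{equation}
\end{defn}

\section{Inference Rules\label{sec:rules}}

The \emph{elementary rules} of \cite{li} are the following, for all real matrices of compatible sizes.
\begin{enumerate}
\item Shannon-type inequality (Sha). $\bE_{3}\eii[0,0,0,-1,1,1,-1]$. This is $I(X_{1};X_{2}|X_{3})\ge0$.
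\item Substitution of variables (SubV). For $\bS\in\{0,1\}^{n\times n'}$,
\[
\bA\eii\bB\;\Rightarrow\;\bA\sub(\bS)\eii\bB\sub(\mathrm{diag}(\bS,\bI_{l})).
\]
\item Substitution of auxiliaries (SubA). For $\bS\in\{0,1\}^{l\times(n+l')}$ with $l'\ge0$,\footnote{The rule is printed in \cite{li} with $l'$ positive, but the proof there applies it with $l'=0$. This case has to be included, since otherwise no rule could introduce a first auxiliary.}
\[
\bA\eii\bB\sub\big(\big[[\bI_{n}\,|\,\mathbf{0}];\bS\big]\big)\;\Rightarrow\;\bA\eii\bB.
\]
\item Conic combination (Cone). $\bA\eii\bD\bA$ for $\bD\succeq0$.
\item Transitivity (Tran). $(\bA\eii\bB\,\wedge\,\bB\eii\bC)\;\Rightarrow\;\bA\eii\bC$.
\item Absorption (Abs). $\bA\eii\bB\;\Rightarrow\;\bA\eii\big[\bB;[\bA\,|\,\mathbf{0}]\big]$.
\end{enumerate}

\begin{thm}[Li {\cite[Theorem 11]{li}}]\label{thm:main}
Let $n,l\ge0$, and let $\bA$ and $\bB$ be real matrices with $2^{n}-1$ and $2^{n+l}-1$ columns. The following statements are equivalent:
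\begin{enumerate}
\item $\bA\eii\bB$ is deducible from the elementary rules.
\item $\bA\eii\bB$ is trivial.
\item $\bB\sub(\bI_{n};\bS)=\bD[\bA;\bG_{n}]$ for some $\bS\in\{0,1\}^{l\times n}$ and some $\bD\succeq0$.
\end{enumerate}
\end{thm}

In \cite{li}, statement 2 is also described as success of the auxiliary searching algorithm. Proposition \ref{prop:alg} in the appendix confirms this description.

\section{Subset Model and Proof of Theorem \ref{thm:main}\label{sec:model}}

We now give \eqref{eq:eii} a second meaning, in which no probability is involved.

\begin{defn}[Subset model]
Fix $N\ge0$ and $\cK\subseteq\Gamma_{N}$. In the \emph{subset model over $\cK$}:
\begin{itemize}
\item A variable is a set $X\subseteq[N]$, and the joint variable $X_{\cT}$ is the union $\bigcup_{i\in\cT}X_{i}$.
\item The entropy $H(X)$ is the function $\bk\mapsto\bk_{X}$ on $\cK$.
\item A function is $\ge0$ if it is nonnegative at every point of $\cK$.
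\end{itemize}
An EII, with any number of variables, \emph{holds over $\cK$} if \eqref{eq:eii} is true under this reading.
\end{defn}

In this model we have
\begin{equation}
\bh(\bS\circ X^{n})=\sub(\bS)\bh(X^{n}),\label{eq:sub}
\end{equation}
since the $\cT$-th entry of each side is $H(X_{\bS(\cT)})$.

\begin{prop}[Soundness]\label{prop:sound}
Let $\cK\subseteq\Gamma_{N}$. If the premises of an elementary rule hold over $\cK$, then so does its conclusion. Hence every EII deducible from the elementary rules holds over $\cK$.
\end{prop}
\begin{IEEEproof}
We use \eqref{eq:sub} to read the two substitution rules.
\begin{itemize}
\item (Sha) is \eqref{eq:shannon}, which holds at every point of $\cK$.
\item (SubV): given $Y^{n'}$, apply the premise to $X^{n}=\bS\circ Y^{n'}$.
\item (SubA): if the premise provides $V^{l'}$, take $U^{l}=\bS\circ(X^{n},V^{l'})$.
\item (Cone): nonnegative combinations of nonnegative functions are nonnegative.
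\item (Tran): if the first premise provides $U^{l}$, apply the second to $(X^{n},U^{l})$.
\item (Abs): the added rows repeat the hypothesis $\bA\bh(X^{n})\succeq0$.
\end{itemize}
The last claim follows by induction on the length of the deduction.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
($2\Leftrightarrow3$). Apply Farkas' lemma to $\bM=[\bA;\bG_{n}]$ and each row of $\bB\sub(\bI_{n};\bS)$.

($3\Rightarrow1$). By the equivalence just shown, statement 3 does not depend on the choice of $\bG_{n}$. We take its rows to be the nonzero linear forms in \eqref{eq:shannon}. For such a row $\bg^{T}$, (Sha) and (SubV) give $\bE_{n}\eii\bg^{T}$, using the substitution whose three rows are the indicators of $\cS,\cT,\cU$. For any $\bM$ with $2^{n}-1$ columns, (Cone) gives $\bM\eii\bE_{n}$, so (Tran) and (Abs) give $\bM\eii[\bg^{T};\bM]$. Adding the rows of $\bG_{n}$ one at a time in this way, and then applying (Cone), we obtain a chain
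\[
\bA\eii\cdots\eii[\bG_{n};\bA]\eii\bD[\bA;\bG_{n}]=\bB\sub(\bI_{n};\bS).
\]
Now (Tran), followed by (SubA) with $l'=0$, gives $\bA\eii\bB$.

($1\Rightarrow2$). By Proposition \ref{prop:sound}, $\bA\eii\bB$ holds over $\cK_{\bA}\subseteq\Gamma_{n}$. Apply it to the singletons $X_{i}=\{i\}$. Then $\bh(X^{n})$ is the identity map $\bk\mapsto\bk$ on $\cK_{\bA}$, so $\bA\bh(X^{n})\succeq0$. Hence there are sets $U_{1},\ldots,U_{l}\subseteq[n]$ with $\bB\bh(X^{n},U^{l})\succeq0$. Let the $i$-th row of $\bS$ be the indicator of $U_{i}$, so that $(X^{n},U^{l})=[\bI_{n};\bS]\circ X^{n}$. By \eqref{eq:sub}, $\bB\sub(\bI_{n};\bS)\bk\succeq0$ for all $\bk\in\cK_{\bA}$.
\end{IEEEproof}

\section{Union Rule\label{sec:union}}

This section is not needed for Theorem \ref{thm:main}. It explains why we took entropies to be functions rather than numbers. Using one polymatroid $\bk$ at a time would allow $\bS$ to depend on $\bk$, and would give only
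\begin{equation}
\forall\bk\in\cK_{\bA}\;\;\exists\bS\in\{0,1\}^{l\times n}:\;\bB\sub(\bI_{n};\bS)\bk\succeq0.\label{eq:pointwise}
\end{equation}
This is strictly weaker than \eqref{eq:trivial}.

\begin{example}
Consider the following EII from \cite[Section IX]{li}:
\[
\forall X,Y\;\exists U:\;I(X;Y|U)\le0\,\wedge\,2H(U)\le H(X)+H(Y).
\]
It satisfies \eqref{eq:pointwise}, with $U$ the one of $X,Y$ that has smaller entropy. It is not trivial. The empty choice of $U$ fails when $X=Y$ is a fair bit. A choice containing $X$ fails when $X$ is a fair bit and $Y$ is constant, and symmetrically for $Y$.
\end{example}

To handle such examples, Li introduced the \emph{union rule}: for any $\bc\in\mathbb{R}^{2^{n}-1}$,
\[
\big([\bA;\bc^{T}]\eii\bB\,\wedge\,[\bA;-\bc^{T}]\eii\bB\big)\;\Rightarrow\;\bA\eii\bB.
\]
Its effect is exactly to exchange the two quantifiers in \eqref{eq:trivial}.

\begin{prop}[Deducibility with the union rule]
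An EII $\bA\eii\bB$ is deducible from the elementary rules and the union rule if and only if \eqref{eq:pointwise} holds.
\end{prop}
\begin{IEEEproof}
Suppose it is deducible, and fix $\bk\in\cK_{\bA}$. Over the one-point set $\{\bk\}$, entropies are real numbers. The union rule is then sound as well, since every real number is $\ge0$ or $\le0$. The proof of ($1\Rightarrow2$), with $\{\bk\}$ in place of $\cK_{\bA}$, gives the required $\bS$.

Conversely, assume \eqref{eq:pointwise}. Let $\bc_{1}^{T},\ldots,\bc_{r}^{T}$ list the rows of all the matrices $\bB\sub(\bI_{n};\bS)$, $\bS\in\{0,1\}^{l\times n}$. By repeated use of the union rule, it suffices to deduce $\bA'\eii\bB$ for each choice of signs in $\bA'=[\bA;\pm\bc_{1}^{T};\ldots;\pm\bc_{r}^{T}]$.

Call $j$ bad if $\bc_{j}^{T}$ is negative at some point of $\cK_{\bA'}$. Choose one such point for each bad $j$, and let $\bk^{*}\in\cK_{\bA'}$ be their sum (zero if there are none). For bad $j$, the chosen sign must be minus, so $\bc_{j}^{T}$ is nonpositive on $\cK_{\bA'}$ and $\bc_{j}^{T}\bk^{*}<0$. Take the $\bS$ that \eqref{eq:pointwise} provides for $\bk^{*}$. No row of $\bB\sub(\bI_{n};\bS)$ has a bad index. Hence $\bA'\eii\bB$ is trivial, and it is deducible by Theorem \ref{thm:main}.
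\end{IEEEproof}

\appendix

\subsection{Triviality and the Auxiliary Searching Algorithm}

We restate Algorithms 1 and 2 of \cite{li}, and spell out the justification of their pruning steps given in \cite[Section V]{li}.

Say that $\bS\in\{0,1\}^{l\times n}$ \emph{passes} a row $\bb^{T}$ of $\bB$ if $\bb^{T}\sub(\bI_{n};\bS)\bk\ge0$ on $\cK_{\bA}$, and that $\bS$ is \emph{valid} if it passes every row. Triviality means that a valid matrix exists. The row $\bb^{T}$ is \emph{trivially increasing} in $U_{i}$ if
\begin{equation}
\bb^{T}\bh(X^{n},U^{l})\le\bb^{T}\bh\big(X^{n},U_{1},\ldots,U_{i-1},(U_{i},Y),U_{i+1},\ldots,U_{l}\big),\label{eq:mono}
\end{equation}
regarded as a linear inequality in $\bh(X^{n},U^{l},Y)$, is true on $\Gamma_{n+l+1}$. It is \emph{trivially decreasing} in $U_{i}$ if the reverse inequality is true there. The algorithm keeps binary bounds $\underline{\bS}\preceq\overline{\bS}$, which by default start as all zeros and all ones. It has two stages.
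\begin{enumerate}
\item Repeat the following until the bounds stop changing, for each row $\bb^{T}$ that is trivially increasing or decreasing in each auxiliary. Form $\bS$ by taking row $i$ from $\overline{\bS}$ if $\bb^{T}$ is trivially increasing in $U_{i}$, and from $\underline{\bS}$ otherwise. If $\bS$ does not pass $\bb^{T}$, report failure. For each position $(i,j)$ where the bounds differ, let $\hat{\bS}$ be $\bS$ with that entry flipped. If $\hat{\bS}$ does not pass $\bb^{T}$, set both bounds at $(i,j)$ to $\bS_{i,j}$.
\item Go through the matrices $\bS$ between the bounds. Discard $\bS$ if some row of $\bB\sub(\bI_{n};\bS)$ is negative at a cached point, or has a negative minimum on $\{\bk\in\cK_{\bA}:\bk_{[n]}\le1\}$. In the latter case, cache a minimizer. Return the first matrix not discarded, or report failure if there is none.
\end{enumerate}

\begin{prop}[Correctness of the search]\label{prop:alg}
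With the default initial bounds and exact linear programming, the algorithm returns a matrix if and only if $\bA\eii\bB$ is trivial.
\end{prop}
\begin{IEEEproof}
Stage 1 terminates because the bounds only tighten. Stage 2 discards a matrix exactly when it is invalid, because $\cK_{\bA}$ is a cone and contains all cached points. It remains to show that if a valid $\bS^{*}$ lies between the bounds, then processing a row $\bb^{T}$ in stage 1 neither reports failure nor excludes $\bS^{*}$.

By Theorem \ref{thm:main} and Proposition \ref{prop:sound}, the applicable direction of \eqref{eq:mono} holds over $\cK_{\bA}$, where $(U_{i},Y)$ means $U_{i}\cup Y$. Take $X^{n}$ to be the singletons. It follows that a matrix passing $\bb^{T}$ still passes it after we raise entries belonging to increasing auxiliaries and lower entries belonging to decreasing ones. The matrix $\bS$ arises from $\bS^{*}$ in this way, so failure is not reported. So does $\hat{\bS}$ whenever $\bS_{i,j}^{*}\neq\bS_{i,j}$. Hence the bounds at $(i,j)$ are set to $\bS_{i,j}$ only when $\bS_{i,j}^{*}=\bS_{i,j}$.
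\end{IEEEproof}

\end{document}
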